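\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\poly}{poly}

\title{Heavy-tailed Sampling without Knowing the Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

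\begin{document}

\begin{abstract}
Guarantees for transformation-based samplers assume that a map which makes the target light-tailed is supplied to the algorithm. We show that, for a large class of maps, it is enough that such a map exists. The class consists of the diffeomorphisms whose Jacobian is comparable to a family of affine vector fields. It contains the radial maps used for polynomially decaying densities, coordinatewise exponential maps and quadratic shears, all in an arbitrary unknown coordinate system. A single algorithm samples every such target, at a cost that is polynomial in the dimension and in the Poincar\'e constant of the transformed density, and polylogarithmic in the distortion of the map. Apart from a polynomial number of flagged rounds, its outputs coincide with high probability with independent exact samples. The main tool is a comparison between local and non-local Dirichlet forms on the affine group, with constants that depend only polylogarithmically on the anisotropy.
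\end{abstract}

\maketitle

\section{Introduction}

Let $\pi\propto e^{-f}$ be a probability density on $\R^d$, from which we wish to sample using evaluations of $f$ and $\nabla f$. If $\pi$ has polynomial tails, the Langevin diffusion does not converge exponentially fast \cite{RT96}. A remedy that goes back to \cite{JG12} is to choose a diffeomorphism $h$ for which
\begin{equation}\label{eq:pih}
\pi_h(y)=\pi(h(y))\,|\det\nabla h(y)|
\end{equation}
has light tails, to sample $Y\sim\pi_h$, and to return $h(Y)$. He, Balasubramanian and Erdogdu \cite{HBE22} proved non-asymptotic oracle bounds for this method when $\pi$ is isotropic and $h$ is an explicit radial map. Other maps have since been studied, among them projections onto a sphere \cite{YLR24,GLRY26} and contractions onto a ball \cite{BM26}. Polynomial mixing bounds for the former, on convex measures and from a warm start, are proved in \cite{MFY26}.

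These bounds concern a map that the algorithm already has. To write down a good map, one must know where the target is centred, along which directions it is heavy-tailed, and how the scale in one direction depends on the position in another. This knowledge must be precise. A product of Cauchy densities, for example, has arms of unit width that carry mass of order $\epsilon$ beyond distance $1/\epsilon$. In practice one therefore tries to learn the map, and \cite[Section 1.1]{HBE22} points out that no non-asymptotic oracle bounds were available for doing so, even for light tails. We address the underlying question:
\begin{center}
\emph{if some transformation makes $\pi$ easy to sample, is $\pi$ easy to sample?}
\end{center}
Some restriction on the map is needed. Every smooth positive density is the image of a Gaussian under a change of variables, while general smooth targets require exponentially many queries \cite{HZ25}.

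We give a positive answer for \emph{affinely framed} maps. These are the maps for which $\nabla h\nabla h^T$, viewed as a function of $x=h(y)$, is comparable to $\sum_j\eta_j(x)\eta_j(x)^T$ for some affine vector fields $\eta_j$. Suppose that $\pi_h$ satisfies a Poincar\'e inequality for one such map. Under regularity conditions, our algorithm then samples $\pi$ in polynomial time from a cold start (Theorem~\ref{thm:main} and Corollary~\ref{cor:maps}). It is told neither $h$, nor the fields, nor the type of the map. No convexity or symmetry of $\pi$ is assumed. The Jacobian $\nabla h$ may be exponentially ill-conditioned, with principal axes that change from point to point.

The algorithm never estimates $h$. It uses the fact that the derivative of $f$ along an affine field is linear in the coefficients of the field. One gradient query therefore gives a linear constraint that all the hidden fields satisfy. We maintain an ellipsoid that contains the hidden fields, and run a Metropolis chain along the flows of random fields from a scaled copy of it. If a step changes the density too much, we find a constraint that shrinks the ellipsoid, and this can happen only polynomially many times. The difficulty is to prove that the chain mixes when no such step occurs. The ellipsoid may be exponentially longer in some directions than the hidden fields, and the flows do not commute, so long steps do not obviously do the work of short ones. Theorem~\ref{thm:compare} shows that they do.

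The result has two quantitative limitations. The polynomials have high degree, and we have not tried to reduce it. Also, the cost is polylogarithmic in the accuracy only per sample in a long run; for a single sample at total variation distance $\epsilon$, our bound is nearly linear in $1/\epsilon$.

\subsection{Other Related Approaches}
Heavy tails have also been treated with It\^o diffusions \cite{HFBE23} and stable proximal samplers \cite{HMBE24}, where the geometry of the moves is prescribed in advance. Samplers for targets that satisfy a functional inequality, such as \cite{GYH26}, are analysed in terms of the condition number in the given coordinates, which can be exponentially large or infinite in our examples. Methods for learning a transformation include \cite{PM18,GMH20,LTD26}. We are not aware of an earlier polynomial bound, covering both learning and sampling, against an unknown nonlinear map of exponentially large distortion.

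Several of our ingredients have precedents. Markov chain moves generated by a transformation group appear in \cite{LS00}. Preconditioning by outer products of gradients appears in \cite{Tit23}, and corresponds to keeping only the constant fields in our construction. Counting updates by the growth of a determinant is the elliptical potential argument; see, for example, \cite{DHK08}. Our guarantee with a bounded number of flagged rounds is modelled on \cite{LLW08}. The proof of Theorem~\ref{thm:compare} uses comparison along words \cite{DS93} and a finite-dimensional form of Malliavin's integration by parts \cite{Nua06}. For a fixed family of vector fields, random walks along flows are compared with the associated diffusion in \cite{LM15}, in the limit of small step size. We need a comparison at inverse polynomial step size for an exponentially anisotropic family.

\subsection{Organization}
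Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} introduces the class of maps and the algorithm, and Section~\ref{sec:results} states the convergence results. Section~\ref{sec:nonlocal} states the functional inequality behind them. Examples are in Section~\ref{sec:examples} and proofs in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\varrho(\cdot)$ for the spectral radius. The letter $C$ stands for universal constants that may change from line to line. A \emph{query} returns $f(x)$ and $\nabla f(x)$. We count \emph{operations} in the real-number model, where matrix exponentials, symmetric eigendecompositions and uniform random variables are available. A density $\mu$ has Poincar\'e constant at most $K$ if $\Var_\mu\phi\le K\int|\nabla\phi|^2d\mu$ for all bounded $\phi\in\mathcal C^1$.

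We identify a point $x\in\R^d$ with $\hat x=(x,1)\in\R^{d+1}$, and an affine vector field $\xi(x)=Mx+b$ with the matrix $\left(\begin{smallmatrix}M&b\\0&0\end{smallmatrix}\right)$. These matrices form a Lie algebra $\g$ of dimension $N=d(d+1)$, which we equip with the Frobenius inner product. The flow of $\xi$ is $e^{t\xi}$. It lies in the group $G$ of affine maps with positive determinant. As usual $\Ad_g\xi=g\xi g^{-1}$ and $\ad_\xi\zeta=\xi\zeta-\zeta\xi$. For a positive definite operator $S$ on $\g$ and an invertible $(d+1)\times(d+1)$ matrix $P$, put
\[
|\xi|_S=\langle\xi,S\xi\rangle^{1/2},\qquad \|\xi\|_P=|P\xi P^{-1}|.
\]

For $g\in G$, the logarithm of the Metropolis ratio of the move $x\mapsto gx$ is
\[
r(g,x)=f(x)-f(gx)+\log\det g .
\]
It satisfies
\begin{equation}\label{eq:cocycle}
r(gg',x)=r(g,g'x)+r(g',x),\qquad \int\Phi(gx)\,e^{r(g,x)}\,\pi(dx)=\int\Phi\,d\pi .
\end{equation}
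The \emph{score} $\sigma(x)\in\g$ is defined by
\[
\langle\sigma(x),\xi\rangle=\tr\xi-\nabla f(x)\cdot\xi(x).
\]
It is computed from one query, and $\frac{d}{dt}r(e^{t\xi},x)=\langle\sigma(e^{t\xi}x),\xi\rangle$. Finally, we measure growth in terms of
\[
F(x)=1+f(x)-\inf f .
\]

\section{The Affine Flow Algorithm}\label{sec:alg}

\subsection{Transformation Maps}
The Langevin diffusion for $\pi_h$, mapped back by $h$, is an It\^o diffusion with diffusion matrix $\nabla h\nabla h^T$; see \cite[Section 3.3]{HBE22}. Its speed of convergence depends on $h$ only through this matrix. We therefore define our class in terms of it.

\begin{definition}[Affinely framed maps]
Let $K\ge1$. A diffeomorphism $h:\R^d\to\R^d$ is \emph{$K$-framed} for $\pi$ if there are at most $K$ fields $\eta_j\in\g$, with $|\eta_j|\le e^K$ and $\varrho(\eta_j)\le K$, such that for all $y$ and $x=h(y)$,
\begin{equation}\label{eq:framed}
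\frac{1}{K^2F(x)^2}\sum_j\eta_j(x)\eta_j(x)^T\ \preceq\ \nabla h(y)\nabla h(y)^T\ \preceq\ K^2F(x)^2\sum_j\eta_j(x)\eta_j(x)^T .
\end{equation}
\end{definition}

As a warm-up, take $d=1$ and $h=\sinh$, which turns polynomial tails into exponential ones. Then $h'(y)^2=1+x^2$, so the fields $1$ and $x$ form a frame. In $d$ dimensions, $h(y)=A\sinh(y)+b$, with $\sinh$ applied to each coordinate, has a frame of $2d$ fields. The unknown $A$ and $b$ affect only the coefficients of these fields. The definition allows the coefficients to be exponentially large.

\subsection{The Algorithm}
The inputs are a number $H\ge d$, which bounds the parameters of the target (Section~\ref{sec:results}), a number $n$ of rounds, and $\delta\in(0,1)$. Put
\begin{equation}\label{eq:params}
T=\big\lceil C_0H\big(H^4+\log(n/\delta)\big)\big\rceil,\quad a=T^{-c_1},\quad\gamma=T^{-6}a,\quad t_*=T^{c_2},\quad \epsilon_0=e^{-H(H+1)} .
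\end{equation}
Here $c_1,c_2,C_0$ are universal positive integers, fixed in this order in Section~\ref{sec:proofs}. Each round outputs a point or the flag $\bot$. The only information kept between rounds is an operator $S$ on $\g$, initialized by
\[
|\xi|_S^2=e^{-2H}|\xi|^2+(\tr\xi)^2 .
\]

The first subroutine turns a step that changes the density too much into an update of $S$.

\medskip\noindent\textbf{Subroutine} $\textsc{Cut}(x,\xi)$, called only when $|r(e^\xi,x)|>2|\xi|_S$.
\begin{enumerate}
\item Starting from $[0,1]$, bisect $T^2$ times, always keeping an interval $[t_0,t_1]$ with
\[
|r(e^{t_0\xi},x)|\le2t_0|\xi|_S\qquad\text{and}\qquad|r(e^{t_1\xi},x)|>2t_1|\xi|_S .
\]
\item Put $z=e^{t_0\xi}x$ and replace $S$ by $S+\sigma(z)\otimes\sigma(z)$.
\item End the current round with output $\bot$.
\end{enumerate}

\medskip
Cuts alone do not remove fast rotations, because a rotation may be an exact symmetry of $\pi$. A fast rotation is harmful since it averages out the other components of a field. The second subroutine removes such rotations using the quadratic form $\tr\xi^2$, which does not depend on the coordinate system.

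\medskip\noindent\textbf{Subroutine} $\textsc{Balance}$.
\begin{enumerate}
\item Let $\xi_0$ maximize $\tr\xi^2$ subject to $|\xi|_S\le1$, and put $\lambda=\max\{1,\tr\xi_0^2\}$. Define $S'\succeq S$ by
\[
|\xi|_{S'}^2=2|\xi|_S^2-\lambda^{-1}\tr\xi^2 .
\]
Let $\xi_1,\dots,\xi_N$ be an $S'$-orthonormal basis of $\g$.
\item Start with the list $Z=(0,\epsilon_0e_1,\dots,\epsilon_0e_d)$, and always write $X=\sum_{z\in Z}\hat z\hat z^T$.
\item Look for $z\in Z$ and $\xi=\frac{k}{3T^5}\xi_i$, with $0\le i\le N$ and an integer $|k|\le T^4$, such that $|X^{-1/2}e^\xi\hat z|>1$. If there is such a pair and $|r(e^\xi,z)|>2|\xi|_S$, call $\textsc{Cut}(z,\xi)$. If there is such a pair and this inequality fails, append $e^\xi z$ to $Z$ and repeat this step.
\item When there is no such pair, return the linear map $E:\R^N\to\g$, $E\theta=\gamma\sum_{i=1}^N\theta_i\xi_i$.
\end{enumerate}

\medskip
Given $E$, a \emph{random step} is the field $\xi=sE\theta$, where $s$ and $\theta$ are independent and uniform on $[0,1]$ and $[-1,1]^N$.

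\begin{algo}[Affine Flow Algorithm]\label{alg}
In each of the $n$ rounds, do the following.
\begin{enumerate}
\item Call \textsc{Balance} to obtain $E$. Draw $x$ uniformly from the ball $\{|x|\le\epsilon_0\}$.
\item Repeat $t_*$ times, stopping early if $f(x)>f(0)+T$. With probability $1/2$ do nothing. Otherwise draw a random step $\xi$, and
\begin{itemize}
\item if $|r(e^\xi,x)|>a$, call $\textsc{Cut}(x,\xi)$;
\item if $|r(e^\xi,x)|\le a$, replace $x$ by $e^\xi x$ with probability $\min\{1,e^{r(e^\xi,x)}\}$.
\end{itemize}
\item Output $x$.
\end{enumerate}
\end{algo}

\section{Convergence Results}\label{sec:results}

The first assumption fixes the range of scales. It plays the role of the inner and outer radii in the sampling of convex bodies, and $H$ bounds the \emph{logarithms} of the lengths and derivatives involved. The origin is the starting point given to the algorithm.

\begin{assump}[Range of scales]\label{A1}
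The potential $f\in\mathcal C^2(\R^d)$ is bounded below, $H\ge d$ and $F(0)\le H$. For all $x\in\R^d$ and $t\ge0$,
\[
\max\{|x|,\ |\nabla f(x)|,\ \|\nabla^2f(x)\|\}\le e^{HF(x)},\qquad \pi(F>t)\le e^{H-t/H}.
\]
\end{assump}

The last condition concerns $F$ and not $|x|$, so it allows polynomial tails of arbitrarily small index.

\begin{assump}[Hidden frame]\label{A2}
There exist at most $H$ fields $\eta_j\in\g$, with $|\eta_j|\le e^H$ and $\varrho(\eta_j)\le H$, such that
\begin{align}
|\langle\sigma(x),\eta_j\rangle|&\le HF(x)^2&&\text{for all $x$ and $j$},\label{eq:score}\\
\Var_\pi\phi&\le H\int F^2\sum_j(\eta_j\cdot\nabla\phi)^2\,d\pi&&\text{for all bounded }\phi\in\mathcal C^1(\R^d).\label{eq:PI}
\end{align}
\end{assump}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1} and~\ref{A2}, the outputs $X_1,\dots,X_n$ of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
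\item Each round uses at most $T^C=\poly(H,\log(n/\delta))$ queries and operations.
\item In every execution, at most $B=Cd^2HT$ rounds output $\bot$.
\item The outputs can be coupled with independent samples $Y_1,\dots,Y_n$ from $\pi$ so that
\[
\PP\big(X_i\in\{Y_i,\bot\}\text{ for every }i\big)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

The algorithm thus returns an exact independent sample from which at most $B$ entries have been erased. The erasures may depend on the sample. Since $B$ grows only logarithmically in $n$, they change the average of a bounded function by $O(B/n)$, which is of lower order than the Monte Carlo error.

\begin{corollary}\label{cor:single}
Under Assumptions~\ref{A1} and~\ref{A2}, for every $\epsilon\in(0,1)$, one can produce a point whose law is within total variation distance $\epsilon$ of $\pi$ using $\epsilon^{-1}\poly(H,\log(2/\epsilon))$ queries and operations.
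\end{corollary}

The next corollary answers the question in the introduction for framed maps.

\begin{corollary}\label{cor:maps}
Let Assumption~\ref{A1} hold with $H\ge2dK^3$. Suppose that there exists a $K$-framed map $h$ such that $\pi_h$ has Poincar\'e constant at most $K$ and $|\nabla(f\circ h)|\le K\,F\circ h$. Then Assumption~\ref{A2} holds, and hence so do the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:single}.
\end{corollary}

\begin{remark}\label{rem:smooth}
The gradient condition follows from the usual smoothness condition in the transformed coordinates. Indeed, $\nabla^2(f\circ h)\preceq LI$ implies $|\nabla(f\circ h)|^2\le2L\,F\circ h$.
\end{remark}

\begin{remark}[Unknown coordinates]\label{rem:affine}
Replace $\pi$ by its image under $x\mapsto Ax+b$, where $\|A\|,\|A^{-1}\|,|b|\le e^H$, and conjugate the fields $\eta_j$ by this map. Their spectral radii and the inequalities \eqref{eq:score} and \eqref{eq:PI} are unchanged. Both assumptions therefore hold with $CH$ in place of $H$, provided that $F\le CH$ at the new origin. The cost is polylogarithmic in $\|A\|$, $\|A^{-1}\|$ and $|b|$.
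\end{remark}

\section{Relation with Non-local Dirichlet Forms}\label{sec:nonlocal}

Inequality \eqref{eq:PI} involves derivatives along fields that we do not know. The algorithm makes finite jumps along other fields, and is stopped when a jump changes the density too much. For a bounded function $\phi$, a map $g\in G$ and a threshold $a>0$, define
\begin{equation}\label{eq:Da}
\cD_a(g)=\int\Big[(\phi(gx)-\phi(x))^2\,\mathbf 1_{\{|r(g,x)|\le a\}}+\phi(x)^2\,\mathbf 1_{\{|r(g,x)|>a\}}\Big]\pi(dx).
\end{equation}
Averaging over a random step $\xi=sE\theta$ gives a non-local Dirichlet form with killing,
\[
\cK(\phi)=\EE\,\cD_a(e^{\xi}).
\]
The following theorem derives a weak Poincar\'e inequality for $\cK$ from \eqref{eq:PI}. It assumes no bound on the derivatives of $f$ along the fields $E\theta$, and it allows $E$ to have condition number exponential in $D$.

\begin{theorem}\label{thm:compare}
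There is a universal positive integer $c$ with the following property. Let $D\ge\max\{10,N\}$ be an integer, $\Lambda=D^c$ and $0<a\le1/\Lambda$. Let $E:\R^N\to\g$ be linear and satisfy, for some invertible $P$,
\begin{equation}\label{eq:E}
e^{-D}|\theta|\le\|E\theta\|_P\le|\theta|/\Lambda\qquad\text{for all }\theta\in\R^N .
\end{equation}
Suppose that $f\in\mathcal C^2$, that Assumption~\ref{A2} holds, and that $|E^{-1}\eta_j|\le R$ for all $j$. Then for every $T\ge1$ and every bounded measurable $\phi$,
\[
\Var_\pi\phi\le\Lambda H^2\Big[T^2(R+HT^2)^2\,\cK(\phi)+\|\phi\|_\infty^2\int_{\{F>T\}}F^2(R+HF^2)^2\,d\pi\Big].
\]
\end{theorem}

The main step is a statement about the group alone. The law of one step $e^\xi$ need not be smooth along the fields $E\theta$, because commutators can point far outside the ellipsoid that these fields span. After polynomially many steps, however, a constant fraction of the law is smooth along all of them. Let $\mathcal W_k$ be the compact set of \emph{words} $e^{s_1E\theta_1}\cdots e^{s_kE\theta_k}$ with $s_i\in[0,1]$ and $\theta_i\in[-1,1]^N$. Let $g_k$ be the word formed from $k$ independent random steps.

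\begin{lemma}\label{lem:smooth}
Let $D\ge10$ be an integer and $m=\lceil e^{16}\rceil ND^3$. Suppose that $e^{-D}|\theta|\le\|E\theta\|_P\le|\theta|/(m\sqrt N)$ for all $\theta$. Then there are $k\le m$, a number $1\le\Gamma\le(ND)^C$ and a probability measure $\nu\le8\,\mathrm{Law}(g_k)$ with the following property. For every $\eta\in\g$ there is a signed measure $\nu_\eta$ on $\mathcal W_k$, with $|\nu_\eta|(\mathcal W_k)\le\Gamma|E^{-1}\eta|$, such that
\begin{equation}\label{eq:ibp}
\int\frac{d}{dt}\Big|_{t=0}\Phi(Ue^{t\eta})\,\nu(dU)=\int\Phi\,d\nu_\eta\qquad\text{for all }\Phi\in\mathcal C^1(G).
\end{equation}
\end{lemma}

\section{Illustrative Examples}\label{sec:examples}

In this section $\poly$ means a polynomial in $d$ and $K$. The same algorithm handles all the examples, and Remark~\ref{rem:affine} extends each of them to unknown coordinates.

Let $\mathcal U_K$ be the class of potentials $U\in\mathcal C^2(\R^d)$ such that $\|\nabla^2U\|\le K$, $U(y)\ge U(0)+|y|/K-K$, and the density $\mu\propto e^{-U}$ has Poincar\'e constant at most $K$. For such $U$ put $\bar U=1+U-\min U$. Then $\int e^{-\bar U/2}\le e^{\poly}$ by the growth condition, and $\int e^{-\bar U}\ge e^{-\poly}$ by smoothness. Hence
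\begin{equation}\label{eq:U}
|y|\le K(\bar U(y)+K),\qquad|\nabla U|^2\le2K\bar U,\qquad\mu(\bar U>t)\le e^{\poly-t/2}.
\end{equation}

\subsection{Example 1: radial maps}
The maps of \cite{HBE22} are $h(y)=g(|y|)y/|y|$, with $g(r)=e^{br^\beta}$ for large $r$ and $\beta\in(1,2]$. The singular values of $\nabla h$ are $g'(r)$ and $g(r)/r$. Both are within a factor $O(\log(e+|x|))$ of $1+|x|$, with a constant that depends only on $g$. The fields $e_i$ and $x_je_i$ satisfy $\sum\eta\eta^T=(1+|x|^2)I$, and $\log(e+|x|)\le CHF(x)$ under Assumption~\ref{A1}. So these maps are framed, and Corollary~\ref{cor:maps} applies to them whether or not $\pi$ is isotropic.

For the $t$-density $\pi\propto(1+|x|^2)^{-(d+\kappa)/2}$ with $\kappa\in[1/K,K]$, these fields have scores at most $d+\kappa+1$. The inequality $\Var_\pi\phi\le C(1+\kappa^{-2})\int(1+|x|^2)|\nabla\phi|^2d\pi$ of \cite{Hug24} gives \eqref{eq:PI}. Both assumptions then hold with $H=\poly$.

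\subsection{Example 2: many heavy directions in an unknown basis}
Let $\pi$ be the law of
\[
h(Y)=A\sinh(Y)+b,\qquad Y\sim\mu\propto e^{-U},
\]
where $U\in\mathcal U_K$, $A$ and $b$ are all unknown, and $\|A\|,\|A^{-1}\|,|b|\le e^K$. The choice $U=\sum_i\kappa_i\log\cosh y_i$ gives linear mixtures of independent $t$-variables with $\kappa_i$ degrees of freedom. General $U$ makes these variables dependent.

Put $u=A^{-1}(x-b)$. The fields $Ae_i$ and $u_iAe_i$ have spectral radius at most one, and
\[
\sum\eta\eta^T=A\,\mathrm{diag}(1+u_i^2)\,A^T=\nabla h\nabla h^T .
\]
Up to a constant, $f\circ h=U+\sum_i\log\cosh y_i$. Its Hessian is at most $(K+1)I$, and $\bar U-K\le F\circ h\le\bar U+\sqrt d\,|y|$. The function $\sinh^{-1}$ has bounded first and second derivatives, and $|h^{-1}(0)|\le\poly$. Together with \eqref{eq:U}, these facts give Assumption~\ref{A1} with $H=\poly$. Corollary~\ref{cor:maps} applies by Remark~\ref{rem:smooth}.

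\subsection{Example 3: the funnel}
Let $\pi$ be the law of $(v,u)=(v,e^vw)$, where $v\sim N(0,K^2)$ and $w\sim N(0,I_k)$ are independent and $k=d-1\ge2$. This is Neal's model of a scale hierarchy \cite{Nea03}. The scale of $u$ varies by a factor $e^{\Theta(K)}$ between typical points. Here
\[
F=1+\frac{(v+kK^2)^2}{2K^2}+\frac{|w|^2}{2},
\]
which gives Assumption~\ref{A1} with $H=\poly$. The fields $(1,u)$ and $(0,u_je_i)$ have scores $-v/K^2$ and $\delta_{ij}-w_iw_j$, so \eqref{eq:score} holds. In the coordinates $(v,w)$ they give the form $(\partial_v\phi)^2+|w|^2|\nabla_w\phi|^2$. This is the product form for the independent variables $v$, $\log|w|$ and $w/|w|$. Their Poincar\'e constants are $K^2$, $O(1)$ and $1/(k-1)$; the second follows from \cite{Bob99}, since $\log|w|$ is log-concave with bounded variance. Hence \eqref{eq:PI} holds, and Theorem~\ref{thm:main} applies with $H=\poly$.

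\subsection{Example 4: thin curved ridges}
Split $y=(y',y'')$ and let $h(y)=(y',y''+Q(y'))$, where $Q$ is a quadratic map with $Q(0)=0$ and coefficients at most $e^K$. Let $\pi_h\propto e^{-U}$ with $U\in\mathcal U_K$. The columns of $\nabla h$ are themselves affine fields in $x$, with spectral radius zero. Moreover $F\circ h=\bar U$. By \eqref{eq:U}, Corollary~\ref{cor:maps} applies with $H=\poly$.

No tuning of a random walk achieves this. Take $d=2$, $U=|y|^2/2$ and $Q=Ly_1^2$. For an increment $z$ with first coordinate $t\ne0$, integration over $x_2$ gives
\[
\int\sqrt{\pi(x)\pi(x+z)}\,dx\le\frac{e^{-t^2/8}}{\sqrt{2\pi}}\int e^{-(L(2x_1t+t^2)-z_2)^2/8}\,dx_1=\frac{e^{-t^2/8}}{L|t|}.
\]
Testing with $\phi=x_1$ shows that random walk Metropolis has spectral gap at most $1/L$ for every symmetric increment law. The cost of Algorithm~\ref{alg} is polylogarithmic in $L$.

\section{Proofs}\label{sec:proofs}

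\subsection{Proof of Lemma~\ref{lem:smooth}}
Use coordinates on $\g$ that are orthonormal for $\|\cdot\|_P$. In these coordinates $\|\ad_\xi\|\le2\|\xi\|_P$. Define the $N\times N$ matrices
\[
A_i=\Ad_{g_{i-1}}\int_0^{s_i}e^{t\ad_{E\theta_i}}\,dt\;E,\qquad W_k=\Ad_{g_k}E,\qquad\cM_k=\sum_{i\le k}A_iA_i^T ,
\]
where $g_0=I$. By the formula for the derivative of the exponential, for $v\in\R^N$ and $i\le k$,
\begin{equation}\label{eq:dg}
(v\cdot\nabla_{\theta_i}g_k)\,g_k^{-1}=A_iv,\qquad\Big(\frac d{dt}\Big|_{t=0}g_ke^{tEv}\Big)g_k^{-1}=W_kv .
\end{equation}

We first record two bounds. Allow the entries of the $\theta_i$ to be complex numbers of modulus at most $4$. Then $\|\ad_{E\theta_i}\|\le8/m$, so $\|A_i\|,\|W_k\|\le e^8/m$ for $i,k\le m$. Writing $A=(A_1,\dots,A_k)$ and using $m\ge e^{16}$, we obtain
\begin{equation}\label{eq:upper}
\|A\|\le1,\qquad\|W_k\|\le1,\qquad\|\cM_k\|\le1 .
\end{equation}
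For real $\theta_1\in[-1,1]^N$, the integral in $A_1$ is within $s_1/2$ of $s_1I$. So for real parameters with $s_1\ge1/2$,
\begin{equation}\label{eq:lower}
\cM_k\succeq(e^{-D}/4)^2I\qquad\text{for all }k\ge1 .
\end{equation}

\emph{Step 1: choice of $k$.} In this step we condition on $s_1\ge1/2$. The sequence $\det\cM_k$ is nondecreasing. By \eqref{eq:upper} and \eqref{eq:lower}, at most $2N\log_2(4e^D)\le4ND$ indices $1\le k<m$ satisfy $\det\cM_{k+1}\ge2\det\cM_k$.

Put $\Gamma_0=8D^2$, and suppose that $\|\cM_k^{-1/2}W_k\|>\Gamma_0$. Choose unit vectors $v,v'$ with $\langle v',\cM_k^{-1/2}W_kv\rangle>\Gamma_0$. Fix $\theta_{k+1}$ and regard
\[
p(s)=\langle v',\cM_k^{-1/2}A_{k+1}v\rangle
\]
as a function of $s=s_{k+1}$. Then $p'(0)>\Gamma_0$, and the $j$th Taylor coefficient of $p$ is at most $4e^D/j!$ in modulus. As $D\ge10$, the Taylor polynomial $\tilde p$ of degree $D$ is within $1$ of $p$ on $[0,1]$. Markov's inequality for polynomials states that
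\begin{equation}\label{eq:markov}
\max_{[0,1]}|\tilde p'|\le2D^2\max_{[0,1]}|\tilde p|.
\end{equation}
It gives $\max|\tilde p|\ge4$. It also gives $|\tilde p|\ge2$ within distance $1/(4D^2)$ of a maximizer. For such $s$ we have $|p(s)|\ge1$, hence $\|\cM_k^{-1/2}A_{k+1}\|\ge1$, and the determinant at least doubles.

Thus on the event $\|\cM_k^{-1/2}W_k\|>\Gamma_0$, a doubling has conditional probability at least $1/(4D^2)$. It follows that
\[
\sum_{k=1}^{m-1}\PP\big(\|\cM_k^{-1/2}W_k\|>\Gamma_0\ \big|\ s_1\ge\tfrac12\big)\le16ND^3 .
\]
Fix a $k$ for which the summand is at most $1/2$, and write $\cM=\cM_k$ and $W=W_k$.

\emph{Step 2: the measure.} Let
\[
\chi=\frac{\mathbf 1_{\{s_1\ge1/2\}}}{1+\tr(W^T\cM^{-1}W)/(N\Gamma_0^2)} .
\]
Then $0\le\chi\le1$, and $\EE\chi\ge1/8$ by Step 1. Define $\nu$ by $\int\Phi\,d\nu=\EE[\chi\Phi(g_k)]/\EE\chi$. Then $\nu\le8\,\mathrm{Law}(g_k)$.

\emph{Step 3: integration by parts.} By linearity we may take $\eta=Ev$ with $|v|=1$. On $\{s_1\ge1/2\}$ put $u=A^T\cM^{-1}Wv\in\R^{kN}$. Then $Au=Wv$ and $|u|^2\le\tr(W^T\cM^{-1}W)$, so $|\chi u|\le\sqrt N\Gamma_0$. Let $\partial_j$ denote the derivative in the $j$th of the $kN$ entries of $(\theta_1,\dots,\theta_k)$. By \eqref{eq:dg}, the left side of \eqref{eq:ibp} equals
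\begin{equation}\label{eq:sum}
\frac1{\EE\chi}\sum_{j=1}^{kN}\EE\big[\chi u_j\,\partial_j\Phi(g_k)\big].
\end{equation}

Fix all variables except the $j$th entry $\tau\in[-1,1]$, with $s_1\ge1/2$. The function $w(\tau)=\chi u_j/(\sqrt N\Gamma_0)$ takes values in $[-1,1]$. It equals $q_1/q_2$, where
\[
q_1=\frac{(A^T\adj(\cM)Wv)_j}{\sqrt N\Gamma_0},\qquad q_2=\det\cM+\frac{\tr(W^T\adj(\cM)W)}{N\Gamma_0^2}
\]
and $\adj$ is the adjugate. Both are entire functions of $\tau$. By \eqref{eq:upper}, $|q_1|\le1$ and $|q_2|\le2$ on the disc $|\tau|\le4$. By \eqref{eq:lower}, $q_2\ge e^{-CND}$ on $[-1,1]$.

For $y\in[-1,1]$ with $y\neq w(0)$, apply Jensen's formula to $q_1-yq_2$. It shows that the number of solutions of $w(\tau)=y$ in $[-1,1]$ is at most
\[
\frac1{\log4}\log\frac{3}{q_2(0)\,|w(0)-y|}.
\]
The integral of this number of solutions over $y$ is the total variation of $w$. Hence $\int_{-1}^1|w'|\le CND$.

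Now integrate by parts in $\tau$, keeping the boundary terms, and average over the other variables. The $j$th expectation in \eqref{eq:sum} becomes the integral of $\Phi$ against a signed measure on $\mathcal W_k$ of total variation at most $C\sqrt N\Gamma_0ND$. Summing over $j$ proves \eqref{eq:ibp} with $\Gamma=CmN^{5/2}D^3$. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}
Fix $\phi$ and put $\bar\cD_a(g)=\cD_a(g)+\cD_a(g^{-1})$. We need a triangle inequality for this quantity.

\begin{lemma}\label{lem:chain}
If $g=h_l\cdots h_1$ with $h_i\in G$, and $la\le b\le1$, then $\bar\cD_b(g)\le Cl\sum_{i=1}^l\bar\cD_a(h_i)$.
\end{lemma}

\begin{proof}
Put $x_0=x$ and $x_i=h_ix_{i-1}$. Call step $i$ good if $|r(h_i,x_{i-1})|\le a$, and let $V$ be the set of $x$ for which all steps are good. For $x\in V$,
\[
(\phi(gx)-\phi(x))^2\le l\sum_i(\phi(x_i)-\phi(x_{i-1}))^2 .
\]
For $x\notin V$, with $i$ the first step that is not good,
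\[
\phi(x)^2\le l\Big[\sum_{j<i}(\phi(x_j)-\phi(x_{j-1}))^2+\phi(x_{i-1})^2\Big].
\]
Each term on the right of these inequalities is the integrand of some $\cD_a(h_j)$, evaluated at a point $x_{j-1}$ that was reached by good steps. By \eqref{eq:cocycle}, changing variables from $x$ to $x_{j-1}$ costs a factor of at most $e^{la}\le e$. Hence
\[
I(g):=\int_V(\phi(gx)-\phi(x))^2\,\pi(dx)+\int_{V^c}\phi^2\,d\pi\le e\,l\sum_i\cD_a(h_i).
\]
On $V$ we have $|r(g,x)|\le b$. Off $V$, the integrand of $\cD_b(g)$ is at most $2\phi(x)^2+2\phi(gx)^2\mathbf 1_{\{|r(g,x)|\le b\}}$. If $x\notin V$, then the reversed word started at $gx$ also has a step that is not good. So \eqref{eq:cocycle} gives $\cD_b(g)\le2I(g)+2e\,I(g^{-1})$, where $I(g^{-1})$ is defined with the reversed word. The same argument applies to $g^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Both $\Var_\pi$ and $\cK$ are continuous on $L^2(\pi)$. By approximation that does not increase $\|\phi\|_\infty$, we may assume $\phi\in\mathcal C^1$. Take $m,k,\Gamma,\nu$ from Lemma~\ref{lem:smooth} and put $m_1=m\lceil\Gamma\sqrt N\rceil$. These numbers are at most $D^C$. For $c$ large enough, \eqref{eq:E} therefore implies the hypothesis of that lemma, and $2mm_1a\le1$.

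\emph{Step 1: from random words to all words.} A random step has a symmetric law, so Lemma~\ref{lem:chain} gives $\EE\,\bar\cD_{ma}(g_k)\le Cm^2\cK(\phi)$. Hence $\int\bar\cD_{ma}\,d\nu\le Cm^2\cK(\phi)$.

Let $\Gamma|E^{-1}\eta|\le1$, and let $\nu'$ be the image of $\nu$ under $U\mapsto Ue^\eta$. Apply \eqref{eq:ibp} to $\Phi(\,\cdot\,e^{t\eta})$ and integrate over $t\in[0,1]$. This gives $|\nu'-\nu|(G)\le1$, so the measure $\nu\wedge\nu'$ has mass at least $1/2$. Averaging over it, we find a $U$ with
\[
\bar\cD_{ma}(U)+\bar\cD_{ma}(Ue^{-\eta})\le Cm^2\cK(\phi).
\]
Since $e^\eta=(Ue^{-\eta})^{-1}U$, Lemma~\ref{lem:chain} gives $\bar\cD_{2ma}(e^\eta)\le Cm^2\cK(\phi)$. Every word in $\mathcal W_k$ is a product of at most $m_1$ such exponentials. One more application of Lemma~\ref{lem:chain} yields
\begin{equation}\label{eq:Delta}
\Delta:=\sup_{U\in\mathcal W_k}\bar\cD_1(U)\le Cm^2m_1^2\,\cK(\phi).
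\end{equation}

\emph{Step 2: smoothing $\phi$.} Let $\omega:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, with $|\omega'|\le2$. Define the bounded $\mathcal C^1$ function
\[
\psi(x)=\int\omega(r(U,x))\,\phi(Ux)\,\nu(dU),
\]
and put
\[
\Psi_U(x)=\omega(r(U,x))\phi(Ux)-\phi(x),\qquad\Theta_U(x)=\omega'(r(U,x))\phi(Ux).
\]
Where $|r(U,x)|\le1$ we have $\Psi_U(x)=\phi(Ux)-\phi(x)$ and $\Theta_U(x)=0$. By \eqref{eq:cocycle},
\[
\int\phi(Ux)^2\,\mathbf 1_{\{1<|r(U,x)|\le2\}}\,\pi(dx)\le e^2\,\cD_1(U^{-1}).
\]
So for $U\in\mathcal W_k$, both $\Psi_U$ and $\Theta_U$ have squared $L^2(\pi)$ norm at most $C\Delta$. Both are also bounded by $2\|\phi\|_\infty$. In particular $\|\psi-\phi\|_{L^2(\pi)}^2\le C\Delta$.

By \eqref{eq:cocycle}, $r(U,e^{t\eta}x)=r(Ue^{t\eta},x)-r(e^{t\eta},x)$. Differentiate $\psi(e^{t\eta}x)$ at $t=0$ and use \eqref{eq:ibp}. Taking $\Phi=1$ there shows that $\nu_\eta(\mathcal W_k)=0$, so we may subtract $\phi(x)$ from the integrand. We obtain
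\[
\eta\cdot\nabla\psi=\int\Psi_U\,\nu_\eta(dU)-\langle\sigma,\eta\rangle\int\Theta_U\,\nu(dU).
\]
Take $\eta=\eta_j$ and use \eqref{eq:score}. Apply Minkowski's inequality on $\{F\le T\}$ and the uniform bounds on $\{F>T\}$. This gives
\[
\int F^2(\eta_j\cdot\nabla\psi)^2d\pi\le CT^2(\Gamma R+HT^2)^2\Delta+C\|\phi\|_\infty^2\int_{\{F>T\}}F^2(\Gamma R+HF^2)^2d\pi .
\]
Finally, $\Var_\pi\phi\le2\|\phi-\psi\|^2_{L^2(\pi)}+2\Var_\pi\psi$. Apply \eqref{eq:PI} to $\psi$, insert \eqref{eq:Delta}, and take $c$ so large that $\Lambda\ge C\Gamma^2m^2m_1^2$.
\end{proof}

\subsection{Analysis of the subroutines}
From now on Assumptions~\ref{A1} and~\ref{A2} are in force, and $c_1=2c$ with $c$ from Theorem~\ref{thm:compare}. Constants $C$ do not depend on $C_0$, which is chosen last and large. We repeatedly use $T\ge C_0H^5$ and $N\le2H^2$. Since $S$ only increases, at all times
\begin{equation}\label{eq:Slow}
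|\xi|\le e^H|\xi|_S,\qquad|\tr\xi|\le|\xi|_S .
\end{equation}
Also $F\le H+1$ on $\{|x|\le\epsilon_0\}$, because $|\nabla f|\le1/\epsilon_0$ wherever $F\le H+1$.

\begin{lemma}\label{lem:cut}
Suppose that $\textsc{Cut}(x,\xi)$ is called with $F(x)\le T+H$ and $|\xi|_S\le1$. Then $F(z)\le2T$, and the update at least doubles $\det S$.
\end{lemma}

\begin{proof}
Put $\ell(t)=r(e^{t\xi},x)$. The interval $[0,1]$ has the property required in the subroutine. If an interval has this property, then so does one of its halves. For the final interval,
\[
|\ell(t_1)-\ell(t_0)|>2|\xi|_S(t_1-t_0),\qquad F(z)=F(x)-\ell(t_0)+t_0\tr\xi\le T+H+3\le2T-1 .
\]
While $F(e^{t\xi}x)\le2T$, Assumption~\ref{A1} and \eqref{eq:Slow} give $|\frac d{dt}F(e^{t\xi}x)|\le e^{CHT}$ and $|\ell''(t)|\le e^{CHT}|\xi|_S$. The final interval has length $2^{-T^2}\le e^{-CHT}$. So these bounds hold throughout it, and
\[
|\langle\sigma(z),\xi\rangle|=|\ell'(t_0)|\ge|\xi|_S .
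\]
By the Cauchy--Schwarz inequality, $\langle\sigma(z),S^{-1}\sigma(z)\rangle\ge1$. The update multiplies $\det S$ by one plus this quantity.
\end{proof}

\begin{lemma}\label{lem:balance}
The subroutine \textsc{Balance} appends fewer than $T$ points, and any call it makes to \textsc{Cut} satisfies the hypotheses of Lemma~\ref{lem:cut}. If it returns $E$, then the final matrix $P=X^{-1/2}$ satisfies
\[
\|P\|\,\|P^{-1}\|\le Te^{CH^2},\qquad\|\xi_i\|_P\le T^5\quad(1\le i\le N).
\]
\end{lemma}

\begin{proof}
Every field $\xi$ that is tried has $|\xi|_S\le1/(3T)$. So an appended point satisfies $F(e^\xi z)\le F(z)+3|\xi|_S\le F(z)+1/T$. As long as at most $T$ points have been appended, all points of $Z$ have $F\le H+2$, and hence norm at most $e^{H(H+2)}$. The initial list gives a lower bound on $X$, and therefore
\[
\frac{\epsilon_0^2}{2d+1}\,I\preceq X\preceq4Te^{2H(H+2)}I .
\]
Each appended point at least doubles $\det X$. So their number is at most $CH(H^2+\log T)<T$. This proves everything except the bound on $\|\xi_i\|_P$.

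Suppose that $E$ is returned. For every grid time $t=k/(3T^5)$ and every $i$,
\begin{equation}\label{eq:grid}
|Pe^{t\xi_i}P^{-1}|^2=\sum_{z\in Z}|X^{-1/2}e^{t\xi_i}\hat z|^2\le2T .
\end{equation}
Taking $t=\pm1/(3T)$, we see that the real part of every eigenvalue of $\xi_i$ is at most $\frac32T\log(2T)\le T^2/(2\sqrt d)$ in modulus. Now $\tr\xi^2$ is the sum of $(\mathrm{Re}\,\zeta)^2-(\mathrm{Im}\,\zeta)^2$ over the eigenvalues $\zeta$ of $\xi$, of which at most $d$ are nonzero. For $i=0$ this gives $\lambda\le T^4/4$. For $i\ge1$ we have $-\tr\xi_i^2\le\lambda$, because $|\xi_i|_{S'}=1$. Hence
\[
\varrho(\xi_i)^2\le2\sum_\zeta(\mathrm{Re}\,\zeta)^2-\tr\xi_i^2\le T^4 .
\]

Fix $i\ge1$ and let $A=T^{-2}P\xi_iP^{-1}$. Then $\varrho(A)\le1$ and $|A|\le e^{CH^2}$. Write the Schur form of $A$ as a diagonal matrix plus a strictly triangular one, and expand its $j$th power. Terms with more than $d$ triangular factors vanish, so
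\[
\|A^j\|\le2^j\max\{1,|A|\}^d\le2^je^T .
\]
Consequently the Taylor polynomial $p$ of degree $T$ of $t\mapsto e^{tA}$ is within $1$ of that function on $[0,1]$. By \eqref{eq:grid}, $\|p\|\le\sqrt{2T}+1$ on a grid of spacing $1/(3T^3)$ in $[0,1]$. Markov's inequality \eqref{eq:markov}, with $T$ in place of $D$, holds for matrix polynomials in operator norm, by testing on unit vectors. It first gives $\max_{[0,1]}\|p\|\le4\sqrt T$, and then $\|A\|=\|p'(0)\|\le8T^{5/2}$. Thus $\|\xi_i\|_P\le8\sqrt{d+1}\,T^{9/2}\le T^5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Parts (1) and (2).} A random step satisfies $|\xi|_S\le|\xi|_{S'}\le\gamma\sqrt N\le a/2$, and it is only tried at points with $F(x)\le T+H$. So every call to \textsc{Cut} from the chain is legitimate and is covered by Lemma~\ref{lem:cut}. The same holds for calls from \textsc{Balance}, by Lemma~\ref{lem:balance}. Part (1) follows by counting the steps in each loop.

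Each cut has $|\sigma(z)|\le e^{CHT}$. After $b$ cuts, comparing $\det S$ with its initial value gives
\[
2^b\le\big(e^{2H}(d+1+be^{CHT})\big)^N .
\]
Hence $b\le CNHT$, which is part (2). It also follows that $\|S\|$ and $\|S'\|$ are always at most $e^{CHT}$.

\emph{The functional inequality.} Consider a round in which \textsc{Balance} returns $E$, and condition on all earlier rounds. By \eqref{eq:score} and part (2),
\[
|\eta_j|_S^2\le1+d^2H^2+B(4HT^2)^2\le T^7 .
\]
Since $|\tr\eta_j^2|\le dH^2$, we get $|E^{-1}\eta_j|=|\eta_j|_{S'}/\gamma\le T^4/\gamma$. Lemma~\ref{lem:balance} and the bound on $\|S'\|$ give
\[
e^{-T^2}|\theta|\le\gamma e^{-CHT}|\theta|\le\|E\theta\|_P\le\gamma T^6|\theta|=T^{-2c}|\theta| .
\]
So Theorem~\ref{thm:compare} applies with $D=T^2$ and $R=T^4/\gamma$. Combined with the tail bound in Assumption~\ref{A1}, it gives a universal positive integer $c_3$ such that, for all bounded $\phi$,
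\begin{equation}\label{eq:wpi}
\Var_\pi\phi\le\frac{T^{c_3}}{4e}\,\cK(\phi)+\zeta_0\|\phi\|_\infty^2,\qquad\zeta_0=T^{c_3}e^{H-T/H}.
\end{equation}

\emph{An auxiliary chain.} Let $\alpha(x)=\PP(|r(e^\xi,x)|>a)$ for a random step $\xi$. Define a Markov kernel $\mathsf Q$ by modifying one iteration of the algorithm in two ways. There is no early stopping. Also, instead of calling \textsc{Cut}, the chain jumps to a fresh point with density proportional to $\alpha\pi$. The kernel $\mathsf Q$ is used only in the analysis.

The law of $\xi$ is symmetric, so $\mathsf Q$ is reversible for $\pi$ by \eqref{eq:cocycle}. Its Dirichlet form is
\begin{align*}
\mathcal E(\phi)&=\frac14\,\EE\int\mathbf 1_{\{|r(e^\xi,x)|\le a\}}\min\{1,e^{r(e^\xi,x)}\}\big(\phi(e^\xi x)-\phi(x)\big)^2\pi(dx)+\frac12\int\alpha\,(\phi-\bar\phi)^2d\pi\\
&\ge\frac1{4e}\,\cK(\phi-\bar\phi),
\end{align*}
where $\bar\phi=\int\alpha\phi\,d\pi/\int\alpha\,d\pi$. If $\int\alpha\,d\pi=0$, no jump occurs and we take $\bar\phi=\int\phi\,d\pi$.

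Let $u_t$ be the density with respect to $\pi$ of this chain at time $t$, started from the uniform law on $\{|x|\le\epsilon_0\}$. By Assumption~\ref{A1}, the set $\{F\le H(H+1)\}$ has probability at least $1/2$ and lies in a ball of radius $e^{H^2(H+1)}$. So $\int e^{-F}$ is at most twice the volume of that ball. Since $F\le H+1$ on the starting ball, $u_0\le M:=e^{CH^4}$. Hence $0\le u_t\le M$ for all $t$.

The kernel $\mathsf Q$ is lazy, so $\Var_\pi u_{t+1}\le\Var_\pi u_t-\mathcal E(u_t)$. Applying \eqref{eq:wpi} to $u_t-\bar u_t$ gives $\mathcal E(u_t)\ge T^{-c_3}(\Var_\pi u_t-\zeta_0M^2)$. With $c_2=c_3+1$, iteration yields
\begin{equation}\label{eq:chi}
\Var_\pi u_{t_*}\le(e^{-T}+\zeta_0)M^2 .
\end{equation}

\emph{Part (3).} Run the auxiliary chain with the same randomness as the algorithm. The two agree until \textsc{Cut} is called or the algorithm stops early. An early stop requires the auxiliary chain to visit $\{F>T\}$, which has probability at most $t_*Me^{H-T/H}$. By \eqref{eq:chi}, the final state of the auxiliary chain can be coupled with $Y_i\sim\pi$ so that the two differ with probability at most $M(e^{-T}+\zeta_0)^{1/2}$. Therefore
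\[
\PP\big(X_i\notin\{Y_i,\bot\}\big)\le t_*Me^{H-T/H}+M(e^{-T}+\zeta_0)^{1/2}\le\delta/n ,
\]
by \eqref{eq:params} with $C_0$ large enough. In a round that ends inside \textsc{Balance}, draw $Y_i\sim\pi$ afresh.

In both cases $Y_i$ has law $\pi$ conditionally on all earlier rounds and on $Y_1,\dots,Y_{i-1}$. So the $Y_i$ are independent, and a union bound completes the proof. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Take $\delta=\epsilon/2$ and the smallest $n$ with $B\le\epsilon n/2$. Then $n=O(H^8\epsilon^{-1}\log(2/\epsilon))$. Choose a round $i$ uniformly at random, and output $X_i$, or $0$ if $X_i=\bot$. The output differs from $Y_i\sim\pi$ with probability at most $\delta+B/n\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maps}]
Use the fields of the frame. By the Poincar\'e inequality for $\pi_h$ and the upper bound in \eqref{eq:framed},
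\[
\Var_\pi\phi=\Var_{\pi_h}(\phi\circ h)\le K\int\big|\nabla h^T\,(\nabla\phi\circ h)\big|^2d\pi_h\le K^3\int F^2\sum_j(\eta_j\cdot\nabla\phi)^2d\pi .
\]
By the lower bound in \eqref{eq:framed}, at $x=h(y)$,
\[
|\eta_j(x)\cdot\nabla f(x)|\le KF(x)\,|\nabla(f\circ h)(y)|\le K^2F(x)^2 .
\]
Since $|\tr\eta_j|\le dK$, both \eqref{eq:score} and \eqref{eq:PI} hold when $H\ge2dK^3$.
\end{proof}

\appendix
\section{A Summary of Constants}

\begin{center}
\begin{tabular}{|c|l|l|}
\hline
Constant & Meaning & Defined in\\ \hline
$N$ & Dimension of the space of affine fields & Section~\ref{sec:prelim}\\
$K$ & Quality of a framed map & \eqref{eq:framed}\\
$H$ & Bound on the parameters of the target & Assumptions~\ref{A1}, \ref{A2}\\
$T$ & Truncation level for the potential & \eqref{eq:params}\\
$a,\ \gamma,\ t_*$ & Cut threshold, step size, steps per round & \eqref{eq:params}\\
$B$ & Bound on the number of flagged rounds & Theorem~\ref{thm:main}\\
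$D$ & Logarithm of the allowed anisotropy & \eqref{eq:E}\\
$m,\ \Gamma$ & Word length and smoothness on the group & Lemma~\ref{lem:smooth}\\ \hline
\end{tabular}
\end{center}

\end{document}
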